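\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,parskip,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TEL}{\mathrm{TEL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\alg}{\texttt{Cascade}}
\newcommand{\cut}{\texttt{Cut}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}

\title{The Optimal Competitive Ratio for LLM Inference\\ with KV Cache Constraints and Arbitrary Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GPU serving a Large Language Model (LLM) can process many requests together, provided that their growing Key-Value (KV) caches fit in its memory. Jaillet et al.\ modeled this as an online scheduling problem whose objective is total end-to-end latency. For $n$ requests with arbitrary arrival times, they proved a lower bound of $\Omega(\sqrt n)$ on the deterministic competitive ratio. The best upper bound, with or without randomization, has remained the trivial bound $n$.

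We determine the optimal competitive ratio when $n$ is known. For randomized algorithms it is $\Theta(\sqrt{n\log n})$, so the problem is strictly harder than single-machine scheduling. More generally, let the scheduler have any fixed number $k$ of GPUs while the hindsight optimum has one. Then the optimal ratio is $\Theta((n\log n)^{1/(k+1)})$ for randomized algorithms and $\Theta(n^{1/k})$ for deterministic ones. The upper bounds use only three closure properties of feasible schedules, so they also hold for heterogeneous clusters, unrelated machines and job shops. Our algorithm solves packing subproblems exactly. It can be made to run in polynomial time with a constant factor more GPUs or, when requests are small, with a factor $1+\varepsilon$ more memory.
\end{abstract}

\textbf{Keywords:} online scheduling, LLM inference, flow time, competitive ratio, resource augmentation

\section{Introduction}\label{sec:intro}

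An LLM answers a prompt one token at a time, and it keeps a key and a value in GPU memory for every token seen so far. This KV cache grows until the answer is complete. Memory limits which requests can share a batch, so the choice of when to admit each request largely determines how long users wait.

Jaillet et al.~\cite{JJM} turned this choice into an online problem. Requests arrive over time, an admitted request runs without interruption, and total latency is compared with that of the best schedule in hindsight. They gave a constant-competitive algorithm for requests that arrive together, have equal prompts, and each need at most half of the memory. For arbitrary arrivals they proved a deterministic lower bound of $\Omega(\sqrt n)$.

\xhdr{Arbitrary arrivals.} Their positive result has since been extended in many directions. Much less is known about latency under arbitrary arrivals. Serving requests one at a time is $n$-competitive, and D'Ambrosio~\cite{DA} showed that deterministic algorithms cannot improve this order. Two standard remedies remain: randomization and extra hardware.

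Both help on a classical single machine~\cite{ES06,GSYZ}, but there a schedule works at full rate whenever it is not idle. With a KV cache, the rate of work depends on how well the growing requests are packed. A scheduler that loses a fixed fraction of the optimal throughput can build up a backlog of $\Omega(n)$ requests. To beat the trivial ratio on one GPU, a scheduler must therefore pack almost as well as a benchmark that knows the future.

\xhdr{Our focus.} We determine how much each remedy helps, alone and in combination.

\subsection{Results Roadmap}

\xhdr{The optimal competitive ratio.} Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following ratios, for every fixed $k$, against a hindsight optimum with one GPU. The upper left entry is due to~\cite{DA}.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Deterministic & Randomized\\
\midrule
One GPU & $\Theta(n)$ & $\Theta(\sqrt{n\log n})$\\
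$k$ GPUs & $\Theta(n^{1/k})$ & $\Theta\big((n\log n)^{1/(k+1)}\big)$\\
\bottomrule
\end{tabular}
\end{center}
Up to the logarithm, randomization is worth exactly one more GPU. The lower bounds hold even if the $k$ memories are pooled. The exponent $1/(k+1)$ persists for small requests with equal prompts, and for any fixed memory factor below $k+1$.

\xhdr{One algorithm for many serving systems.} The algorithm rests on the observation that an optimal schedule can be cut at any time by removing the requests that are then unfinished, and that on average there are few of them. Section~\ref{sec:HO} shows how to find equally good cuts online. The argument never looks at the shape of a request. It therefore covers clusters of heterogeneous GPUs, a direction raised in~\cite{JJM}, and many classical problems. Our lower bound says that KV cache scheduling is as hard as any problem in this class.

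\xhdr{Polynomial time.} Proposition~\ref{prop:poly} obtains the same ratios in polynomial time with $16k$ GPUs. When requests are small, $k$ GPUs with $1+\varepsilon$ times the memory suffice for the randomized ratio.

\xhdr{Fixed memory.} D'Ambrosio~\cite{DA} asked how the deterministic ratio depends jointly on $n$ and the memory size $M$. For schedulers that know $n$, Theorem~\ref{thm:fixed} shows that it is of order $\min\{n,M+\sqrt n\}$, up to a factor $\sqrt{\log n}$.

\subsection{Related Work}

\xhdr{Online Scheduling.} If every prompt takes more than half of the memory, our problem is non-preemptive flow time minimization on one machine. Its randomized ratio is $\Theta(\sqrt n)$, by a lower bound of Epstein and van Stee~\cite{ES03} and an algorithm of Geng et al.~\cite{GSYZ}. Epstein and van Stee~\cite{ES06} showed that the deterministic ratio with $k$ machines against one is $\Theta(n^{1/k})$. These algorithms also know $n$. Without that knowledge, no ratio $o(n)$ is possible for randomized algorithms on one machine~\cite{GSYZ}, or for deterministic algorithms on a constant number of machines~\cite{ES06}.

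We borrow several ideas. Giving each machine its own scale, and nesting scales in a lower bound, come from~\cite{ES06}; our deterministic lower bound is essentially theirs. Holding a long job for a random amount of idle time comes from~\cite{GSYZ}. Collecting arrivals and solving an offline problem on them is classical for makespan and completion time~\cite{SWW,HSSW}. So is preserving a backlog by a saturating stream of jobs; see, e.g.,~\cite{GK}. The main new ingredients are the cutting procedure, which makes batching work for flow time, and the construction that forces the logarithmic factor.

\xhdr{LLM Inference from a Mathematical Perspective.} For simultaneous arrivals, constant ratios are known with unequal prompts~\cite{WYZ,KQYZ} and, if restarts are allowed, with unknown output lengths~\cite{FYZ,FLYZ}. Feng et al.~\cite{FLYZ} also allow online arrivals, but for total completion time, and such a guarantee does not transfer to latency. Stochastic and fluid models are studied in~\cite{ALSW,LWS}. We know of no earlier $o(n)$ upper bound for latency on general instances of the model of~\cite{JJM}.

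\section{Model}\label{sec:model}

We use the model of~\cite{JJM}. Time is discrete, and round $t$ is the interval $[t,t+1)$. A \emph{worker} (GPU) has memory $M$. Logarithms are to base 2.

\xhdr{Request Processing.} Request $j$ has an integer arrival time $a_j\ge0$, a prompt size $s_j\ge1$ and an output length $o_j\ge1$, with $s_j+o_j\le M$. If it starts at time $x_j\ge a_j$, it runs in rounds $x_j,\dots,x_j+o_j-1$ and uses memory $s_j+t-x_j+1$ in round $t$. In each round, the requests running on a worker may use at most $M$ memory in total. We write $L=\max_j o_j$, and $o(S)=\sum_{j\in S}o_j$ for a set $S$ of requests.

\xhdr{Arrival Process.} The scheduler learns $(s_j,o_j)$ at time $a_j$. In advance it knows only $M$ and an upper bound $n\ge2$ on the number of requests. The instance is chosen by an adversary who does not see the scheduler's random bits.

\xhdr{Evaluation Metrics.} The latency of a request is its completion time minus its arrival time. Let $\TEL(\cI;\cA)$ be the total latency of algorithm $\cA$ on instance $\cI$. It equals the sum, over all rounds, of the number of requests that have arrived and are unfinished. Let $\OPT(\cI)$ be the least total latency on \emph{one} worker. The algorithm is $c$-competitive if $\Ex[\TEL(\cI;\cA)]\le c\cdot\OPT(\cI)$ for all instances with at most $n$ requests. Except in Theorem~\ref{thm:fixed}, the ratio is the worst case over $M$.

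Our algorithms use $k$ separate workers. Our lower bounds allow a single \emph{pooled} memory of size $kM$, which can only help the algorithm.

\section{Hindsight Optimal Benchmark and Its Cuts}\label{sec:HO}

We first isolate what we need to know about the benchmark. A \emph{serving system} specifies which schedules of a finite set of requests are feasible on one worker. A schedule gives each request a nonempty interval of rounds that contains all of its processing, and it may record further details. The request completes at the end of its interval. Arrival times play no role in feasibility; they only require that the interval of $j$ start no earlier than $a_j$. We assume that each request can be served alone, and that:
\begin{enumerate}
\item[(P1)] Any subset of the requests in a feasible schedule has a feasible schedule whose intervals are contained in the original ones.
\item[(P2)] A feasible schedule remains feasible when shifted in time.
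\item[(P3)] Feasible schedules of two disjoint sets can be combined if one ends by the time the other begins.
\end{enumerate}
The model of Section~\ref{sec:model} is a serving system. So is a cluster of GPUs with different memories and speeds, viewed as one worker, and so are the variants that allow swapping or restarts. Unrelated machines, job shops and rigid parallel jobs with integer data are further examples. In a general system, $o_j$ denotes the least number of rounds needed to serve $j$ alone.

A set \emph{fits in $T$ rounds} if it has a feasible schedule inside $[0,T)$, ignoring arrival times. By (P2) and (P3), every set $S$ fits in $o(S)$ rounds. By (P1), $\OPT(S)\ge o(S)$, and $\OPT$ is monotone under inclusion.

\xhdr{Procedure $\cut(S,\tau)$.} The input is a set $S$ of requests and an integer $\tau\ge1$. While some request of $S$ is untreated, perform the following step.
\begin{enumerate}
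\item Let $u$ be the earliest arrival time of an untreated request.
\item For each integer $v\in[u+\tau,u+2\tau)$, let $X_v$ be the set of untreated requests that arrive before $v$. Let $B_v$ be a largest subset of $X_v$ that fits in $v-u$ rounds.
\item Choose $v$ to minimize $|X_v\setminus B_v|$. Output $B_v$ as a \emph{block} with \emph{window} $[u,v)$, and \emph{pass on} the requests of $X_v\setminus B_v$. All of $X_v$ is now treated.
\end{enumerate}
The block fits in $\min\{v-u,o(B_v)\}$ rounds, and we call this number its \emph{duration}. The windows are disjoint and shorter than $2\tau$. The step at $u$ depends only on the requests of $S$ that arrive before $u+2\tau$.

\begin{lemma}\label{lem:cut}
$\cut(S,\tau)$ passes on at most $\OPT(S)/\tau$ requests.
\end{lemma}

\begin{proof}
Fix an optimal schedule of $S$. Let $N(v)$ be the number of requests that have arrived by time $v$ and complete after $v$, so that $\sum_vN(v)=\OPT(S)$.

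Consider a step at $u$. The requests of $X_v$ that complete by time $v$ in the optimal schedule are served inside $[u,v)$. By (P1) and (P2) they fit in $v-u$ rounds, so $|X_v\setminus B_v|\le N(v)$. The step therefore passes on at most $\frac1\tau\sum_{v=u+\tau}^{u+2\tau-1}N(v)$ requests. Successive values of $u$ differ by at least $\tau$, so these ranges of summation are disjoint.
\end{proof}

\section{Batching and Scheduling Algorithm and Theoretical Results}\label{sec:alg}

We begin with the limits that apply to every algorithm. The constants in the next theorem depend only on $k$ and $K$, and its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix an integer $k\ge1$ and a real number $K\in[k,k+1)$.
\begin{enumerate}
\item[(a)] Every randomized algorithm with pooled memory $kM$ has ratio $\Omega((n\log n)^{1/(k+1)})$.
\item[(b)] Every deterministic algorithm with pooled memory $kM$ has ratio $\Omega(n^{1/k})$.
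\item[(c)] For every integer $b\ge1$, every randomized algorithm with pooled memory $KM$ has ratio $\Omega((n/b)^{1/(k+1)})$, even if all prompts are equal and $s_j+o_j\le M/b$ for all $j$.
\end{enumerate}
\end{theorem}

Here is the source of the logarithm when $k=1$. The adversary runs $\Theta(\log n)$ phases of doubling length. In each phase, a stream of long requests and a stream of short requests fit side by side. The algorithm must postpone most long requests, since a burst of arrivals could be trapped behind any of them. From one phase to the next, the prompts of the short requests grow slightly. A postponed long request then never fits beside the short stream again, and the backlogs of all phases add up.

\xhdr{Algorithm \alg.} Each worker serves the blocks of one run of \cut{} and passes the remaining requests to the next worker, which uses longer windows. The algorithm has an integer parameter $r\ge2$ and a parameter $y>0$ with
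\begin{equation}\label{eq:param}
yr^k\ge n .
\end{equation}
The ratio will be $O(kr)$. For $1\le i\le k$ and $e\ge0$, put $\tau_{i,e}=2^er^{i-1}$.

Let $G(t)$ be the optimal total latency of the requests that have arrived by time $t$. The \emph{epoch} of request $j$ is the least $e\ge0$ with $G(a_j)\le y\tau_{k,e}$. Epochs are nondecreasing in the arrival time. For a nonempty epoch $e$, let $T_e$ be its first arrival time.

\emph{The plan.} Let $S_{1,e}$ be the set of requests of epoch $e$. For $i=1,\dots,k$, run $\cut(S_{i,e},\tau_{i,e})$, and let $S_{i+1,e}$ be the set passed on. A block of this run with window $[u,v)$ is planned to start on worker $i$ at time $u+4\tau_{i,e}$. The requests of $S_{k+1,e}$ are called \emph{leftovers}. By Lemma~\ref{lem:cut}, each epoch has at most $y$ leftovers.

\emph{Deterministic version.} Take $y=1/2$ and $r=\lceil(2n)^{1/k}\rceil$. There are no leftovers, and all workers follow the plan.

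\emph{Randomized version.} Put $\Lambda=\lceil\log y\rceil$ and $r=y\Lambda$, where $y\ge2$ is the least integer for which \eqref{eq:param} holds. Workers $1,\dots,k-1$ follow the plan. Worker $k$ also serves the leftovers, by the following rules.
\begin{enumerate}
\item A leftover $j$ of epoch $e$ becomes \emph{available} at time $a_j+4\tau_{k,e}$. It receives an independent counter, uniform on $\{1,\dots,ro_j\}$.
\item For each nonempty epoch $e$, a \emph{cleanup block} is planned at time $T_e+3\tau_{k,e}$. It consists of consecutive slots, one of length $o_j$ for each leftover $j$ of epoch at most $e-\Lambda$ that has no slot in an earlier cleanup block. If $j$ has already been served when its slot is reached, the worker waits out the slot.
\item Whenever the worker is not in the middle of a block or a leftover, it begins the earliest unexecuted block whose planned start has been reached. If there is none, the round is \emph{free}.
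\item In a free round, the worker goes through the available unserved leftovers in a fixed order and decreases each counter by one. As soon as a counter reaches zero, it stops and runs that leftover alone, starting in this round.
\end{enumerate}
Empty blocks are discarded. Blocks produced by \cut{} are called \emph{ordinary}. The whole plan, including the cleanup blocks, is independent of the counters.

\begin{theorem}\label{thm:upper}
In every serving system, with $k\ge1$ workers:
\begin{enumerate}
\item[(a)] the randomized version of \alg{} is $O(k(n\log n)^{1/(k+1)})$-competitive;
\item[(b)] the deterministic version is $O(kn^{1/k})$-competitive;
\item[(c)] setting all counters to $1$ in the randomized version gives a deterministic algorithm that is $O(k(n\log n)^{1/(k+1)}+L)$-competitive.
\end{enumerate}
The hidden constants are absolute.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
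Sums over $e$ range over the nonempty epochs, and $E$ is the last of them. Let $G_e$ be the value of $G(t)$ at the last arrival of epoch $e$, and let $G=G_E=\OPT(\cI)$. We have $G_e\le y\tau_{k,e}$, and the requests of epochs at most $e$ have total length at most $G_e$. If $E\ge1$, then $y\tau_{k,E-1}<G$. Hence
\begin{equation}\label{eq:sum}
\sum_eG_e\le G+\sum_{e<E}y\tau_{k,e}\le3G .
\end{equation}
Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:pass}
|S_{i+1,e}|\le G_e/\tau_{i,e}.
\end{equation}

\paragraph{Latency under the plan.}

\begin{lemma}\label{lem:plan}
Every block is known by its planned start, and every leftover is known by the time it becomes available. On each worker, the planned intervals of the blocks are disjoint. Under the plan, the requests in ordinary blocks have total latency at most $18krG$.
\end{lemma}

\begin{proof}
By induction on $i$, the step of $\cut(S_{i,e},\tau_{i,e})$ at $u$ can be performed by time
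\[
u+2(\tau_{1,e}+\dots+\tau_{i,e})\le u+4\tau_{i,e}.
\]
Indeed, it needs only requests that arrive before $u+2\tau_{i,e}$, and the previous run treats these in steps whose windows begin before that time. In particular, all leftovers of epochs before $e$ are known and available by time $T_e+2\tau_{k,e}$. This proves the first statement.

An ordinary block is planned inside its window shifted by $4\tau_{i,e}$. So the ordinary blocks of one epoch on worker $i$ are disjoint, and they start no earlier than $T_e+4\tau_{i,e}$. Those of earlier epochs end by $T_e+6\tau_{i,e-1}=T_e+3\tau_{i,e}$. A nonempty cleanup block of epoch $e$ has duration at most $y\tau_{k,e-\Lambda}\le\tau_{k,e}$, so it fits in the gap between these two times.

A request in an ordinary block of epoch $e$ on worker $i$ arrives at most $6\tau_{i,e}$ rounds before the planned end of its block. For each $i\ge2$, \eqref{eq:sum} and \eqref{eq:pass} bound the total by
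\[
\sum_e6\tau_{i,e}G_e/\tau_{i-1,e}\le18rG .
\]
On worker 1, each latency is at most $6\cdot2^E$. If $E=0$, the total is at most $6|\cI|\le6G$. Otherwise $2^E<2G/(yr^{k-1})$, and by \eqref{eq:param} the total is at most $12rG$.
\end{proof}

This proves (b). From now on we use the parameters of the randomized version.

\paragraph{Delay caused by the leftovers.}

\begin{lemma}\label{lem:delay}
An ordinary block of epoch $e$ on worker $k$ starts at most $L$ rounds after its planned start. With random counters, its expected delay is at most $G_e/r$.
\end{lemma}

\begin{proof}
Call a round \emph{vacant} if it lies in no planned interval of worker $k$. Blocks never start early, so every free round is vacant.

Let $t$ be the planned start of the block. If no leftover starts in a free round before $t$, there is no delay. Otherwise let $j$ be the last one to do so, say in round $x$. All blocks planned to start by time $x$ are then finished, and no other leftover starts in a free round before our block does. Planned intervals are disjoint, so our block starts at time $\max\{t,x+o_j+P\}$, where $P$ is the total duration of the blocks planned in $[x,t)$. Its delay is therefore
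\[
\max\big\{0,\ o_j-(\text{number of vacant rounds in }[x,t))\big\}.
\]
This is at most $o_j$, and it is positive only if $x$ is one of the last $o_j$ vacant rounds before $t$. That set of rounds does not depend on the counters.

Now fix any leftover $j$ and all counters except its own. The executions with initial counter values $U<U'$ agree until the $U$th decrement of this counter. If that decrement occurs, $j$ starts then in the first execution and later in the second. So for each round $x$, at most one counter value makes $j$ start in $x$ as a free round. The probability that $j$ starts in this way in one of the last $o_j$ vacant rounds before $t$ is thus at most $o_j/(ro_j)=1/r$.

Only leftovers of epochs at most $e$ are available before $t$. Summing $o_j/r$ over them gives at most $G_e/r$.
\end{proof}

We have $|S_{k,e}|\le ry$, by \eqref{eq:param} if $k=1$ and by \eqref{eq:pass} if $k\ge2$. So the delays add at most $\sum_ery\cdot G_e/r\le3rG$ to the expected total latency. For arbitrary counter values, they add at most $L|\cI|\le LG$.

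\paragraph{Latency of the leftovers.}

\begin{lemma}\label{lem:left}
For all values of the counters, the leftovers have total latency at most $(12+9r)G$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum} and \eqref{eq:pass}, the time until they become available totals at most $\sum_e4\tau_{k,e}|S_{k+1,e}|\le12G$. After that, in each round until $j$ completes, either its counter decreases or the worker is occupied by a block or a leftover. There are at most $ro_j$ rounds of the first kind, which contribute at most $rG$ in total. It remains to count rounds of the second kind.

Suppose that $j$ has its slot in the cleanup block of epoch $e$. There is no free round from the planned start of this block until it has been executed. Ordinary blocks and leftovers of epochs at least $e$ are planned or available only after that planned start. So until $j$ completes, the worker is occupied only on account of requests of epochs before $e$. Each such request accounts for at most twice its length, since a leftover may have both a run and an unused slot. Hence $j$ sees at most $2G_e$ rounds of the second kind. A leftover with no slot sees at most $2G$.

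Let $e'$ be the last nonempty epoch before $e$. The leftovers with a slot in the cleanup block of epoch $e$ have epochs in $(e'-\Lambda,e']$, so there are at most $y\Lambda=r$ of them. The leftovers with no slot have epochs in $(E-\Lambda,E]$, so there are at most $r$ of these as well. Rounds of the second kind thus contribute at most $2r\sum_eG_e+2rG\le8rG$.
\end{proof}

The three lemmas bound the expected total latency by $36krG$. With all counters equal to 1, they give $(36kr+L)G$.

It remains to bound $r$. If $y=2$, then $r=2$. Otherwise put $r'=(y-1)\lceil\log(y-1)\rceil$. The minimality of $y$ gives $(y-1)(r')^k<n$, and so $(r')^{k+1}\le n\lceil\log n\rceil$. Since $r\le3r'$, parts (a) and (c) follow.
\end{proof}

As stated, \alg{} computes $G(t)$ and the sets $B_v$ exactly, and it is not a polynomial-time algorithm. With some spare capacity, both computations reduce to simple rules based on memory volume. The next result is proved in Appendix~\ref{app:poly}.

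\begin{proposition}\label{prop:poly}
Fix $k$ and consider the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] With $16k$ workers, the ratios of Theorem~\ref{thm:upper} can be achieved in time polynomial in $n$ and $L$.
\item[(b)] There is an absolute constant $c_0>0$ with the following property. Let $\varepsilon\in(0,1]$, and suppose that $s_j+o_j\le c_0\varepsilon^2M/\log n$ for all $j$. With $k$ workers of memory $(1+\varepsilon)M$, a randomized algorithm achieves ratio $O(k(n\log n)^{1/(k+1)}/\varepsilon)$ in expected time polynomial in $n$, $L$ and $1/\varepsilon$.
\end{enumerate}
\end{proposition}

For fixed $\varepsilon<1/k$, Theorem~\ref{thm:lower}(c) shows that the ratio in (b) is optimal up to a factor $O(\log n)$.

Finally, we return to one worker and fix its memory. The proof is in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
For every $M\ge13$, the optimal deterministic ratio on one worker with memory $M$ is
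\[
\Omega\big(\min\{n,\,M+\sqrt n\}\big)\qquad\text{and}\qquad O\big(\min\{n,\,M+\sqrt{n\log n}\}\big),
\]
with absolute constants. The bound $\Omega(\sqrt n)$ also holds for randomized algorithms, even if every output has length one.
\end{theorem}

\section{Discussion}\label{sec:conclusion}

We have determined the competitive ratio of KV cache scheduling under arbitrary arrivals, with and without randomization, for every fixed number of workers. The results also limit what a richer model can change. Swapping and restarts are useless on outputs of length one, and the systems that allow them satisfy (P1)--(P3). So on one worker their randomized ratio also lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$.

Several questions remain. We do not know which ratio is achievable in polynomial time with no spare capacity. Logarithmic gaps remain for non-integer memory factors, for equal prompts, and in Theorem~\ref{thm:fixed} when $M=o(\sqrt{n\log n})$. Our algorithm also uses exact output lengths, and it would be useful to know how accurate predictions must be to preserve the exponents.

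\appendix
\section{Appendix for Section~\ref{sec:alg}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All three parts use one random instance, made of streams of requests at $h$ nested time scales. The benchmark pauses a stream just before a finer one appears. An online algorithm cannot foresee these moments, so it needs almost $M$ memory for each scale.

\begin{lemma}[Nested streams]\label{lem:nested}
Let $\eta\in(0,1]$, and let $h,g,b,d,D$ be positive integers such that $g\ge10h/\eta$ and $(g^2d)^h$ divides $D$. Let $M\ge2gbD$. There is a random instance with at most $b(g^2d)^h$ requests, all with the same prompt size and with $s_j+o_j\le M/b$, such that:
\begin{enumerate}
\item[(i)] one worker can always serve it inside $[0,D)$, with expected total latency at most $2bD$;
\item[(ii)] every online algorithm that gives these requests at most $(h-\eta)M$ memory in each round of $[0,D)$ has expected total latency at least $d\cdot bD/(2g^2)^h$.
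\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Put $w=gd$. We define a tree of intervals, called \emph{sites}. The root $[0,D)$ has level 1. For $i\le h$, each site of level $i$ is divided into $w$ equal \emph{periods}, whose length we denote by $p_i$. Each of its first $w-1$ periods is divided into $g$ equal sites of level $i+1$, its children. All endpoints are integers.

Mark each site of levels $2,\dots,h$ independently with probability $1/g^2$. The root is \emph{active}, and so is every marked child of an active site. The active sites of level $i\le h$ have expected total length $D\rho^{i-1}$, where $\rho=(1-1/w)/g^2\in[1/(2g^2),1/2]$.

An active site of level $i$ releases groups of $b$ requests with output length $p_i$. It releases one group at its start, and one at the end of each of its first $w-1$ periods that contains no marked child. All prompts have size
\[
s=\lfloor M/b\rfloor-D\ge(1-1/g)M/b .
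\]
A group fits on one worker. The number of requests is at most $\sum_{i\le h}bw(wg)^{i-1}\le b(g^2d)^h$.

\emph{Proof of (i).} Each active site runs its pending group in every period that contains no marked child, including its last period. The site then has exactly one unfinished group throughout its length, and none afterwards. If two active sites intersect, one lies in a marked child of the other, so two groups never run together. The expected total latency is $bD\sum_i\rho^{i-1}\le2bD$.

\emph{Proof of (ii).} Fix the algorithm's random bits. For a site $C$ other than the root, let $X(C)$ be the number of requests released by its parent that start strictly before $C$ and run throughout $C$. This number is determined by the arrivals before $C$ begins. It therefore does not depend on the marks of $C$ and its descendants.

Consider a path $C_1\supset\dots\supset C_{h+1}$ from the root to a leaf. The requests counted by $X(C_2),\dots,X(C_{h+1})$ are distinct, and all of them run during $C_{h+1}$. Hence
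\[
\sum_{i=1}^hX(C_{i+1})\le\frac{(h-\eta)M}{s}\le\Big(h-\eta+\frac{2h}g\Big)b .
\]
Take expectations conditional on $C_h$ being active. By the independence just noted, the $i$th term becomes $\Ex[X(C_{i+1})\mid C_i\text{ active}]$. Let $\bar X_i$ be the average of this quantity over all paths. Then
\begin{equation}\label{eq:path}
\sum_{i=1}^h\bar X_i\le(h-\eta+2h/g)\,b .
\end{equation}

Call a request of level $i$ \emph{late} if its latency exceeds $dp_i$. Let $\lambda_ibw$ be the expected number of late requests released by a site of level $i$, conditional on its being active and averaged over these sites.

An active site releases a group at the start of any given period with probability at least $1-1/g$. So in its first $w-d$ periods it releases at least $bw(1-1/g)^2$ requests in expectation. Each of these that is not late runs inside the first $w-1$ periods, and it is counted by $X(C)$ for $g-1$ children $C$. A site has fewer than $wg$ children, so
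\[
\bar X_i\ge\frac{g-1}{wg}\cdot bw\big((1-1/g)^2-\lambda_i\big)\ge(1-3/g-\lambda_i)\,b .
\]
With \eqref{eq:path}, this gives $\sum_i\lambda_i\ge\eta-5h/g\ge\eta/2$.

The expected number of active sites of level $i$ is $D\rho^{i-1}/(wp_i)$. So the late requests have expected total latency at least
\[
\sum_i\lambda_i\,dbD\rho^{i-1}\ge\frac\eta2\cdot\frac{dbD}{(2g^2)^{h-1}}\ge\frac{dbD}{(2g^2)^h}.\qedhere
\]
\end{proof}

A $c$-competitive algorithm satisfies $\Ex[\TEL]\le c\,\Ex[\OPT]$ on any random instance that is independent of its own random bits. We use this in each part.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Apply Lemma~\ref{lem:nested} with $h=k+1$, $\eta=h-K$, $g=\lceil10h/\eta\rceil$ and $d=\lfloor(n/b)^{1/h}/g^2\rfloor$. The ratio is $\Omega(d)$. If $d=0$, the claimed bound is a constant and a single request proves it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
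Take $h=k$, $\eta=1/2$, $g=20k$, $b=1$, $d=\lfloor(n-1)^{1/k}/g^2\rfloor$, $D=(g^2d)^k$ and $M=2gD$, with $n$ large. At time 0, release a request with prompt size $M/2$ and output length $D+1$. Let $x$ be the time at which the algorithm starts it if nothing else arrives. Release the instance of Lemma~\ref{lem:nested}, shifted to begin at $x+1$.

For the next $D$ rounds the algorithm has at most $(k-\frac12)M$ memory for the new requests, so its expected latency is $\Omega(dD)$. The benchmark starts the first request at time 0 if $x\ge D$, and at time $x+1+D$ otherwise. Its expected latency is at most $5D+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Throughout, $n$ is sufficiently large in terms of $k$. Put
\[
m=\Big\lfloor\frac{\log n}{5k(k+1)}\Big\rfloor,\qquad B=2^m,\qquad r=ym,\qquad z=yB^2,
\]
where $y$ is the largest integer with $2(30k)^{2k}yr^k\le n$. Then $r=\Theta((n\log n)^{1/(k+1)})$ and $B^{4k}\le r$. Also, $B$ exceeds any fixed polynomial in $m$.

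Let $\kappa=(1800k^2)^{-k}$ and $c=\kappa/(480k)$. Suppose, for contradiction, that an algorithm $\cA$ with pooled memory $kM$ is $cr$-competitive.

\paragraph{The base instance.} There are $m$ phases. Phase $e\in\{1,\dots,m\}$ is the interval $[T_e,T_{e+1})$ of length $F_e=2^eF_0$, with $T_1=0$. Thus $T_{e+1}\le2F_e$ and $F_m=BF_0$. Choose the integer $F_0$ so that all lengths below are integers and meet the divisibility condition of Lemma~\ref{lem:nested}. Let $W=20kF_m$ and $M=24mW$. Phase $e$ contains two streams:
\begin{itemize}
\item $y$ \emph{long} requests, with output length $F_e/y$ and prompt size $(10m-2e)W$;
\item $z$ \emph{short} requests, with output length $F_e/z$ and prompt size $(14m+2e-1)W$.
\end{itemize}
In each stream the first request arrives at $T_e$, and consecutive arrivals are one output length apart. There are at most $2mz\le yr$ base requests.

The prompts of a long and a short request of the same phase sum to $M-W$, and their outputs sum to less than $W$. So one worker can start every request on arrival, and the base instance has $\OPT\le4F_m$.

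Every running base request uses more than $M/3$ memory, so $\cA$ runs at most $3k$ of them at once. Two base requests \emph{conflict} if both are short, or if one is long and the other is a short request of a later phase. The prompts of a conflicting pair sum to at least $M+W=(1+\frac1{24m})M$.

\paragraph{Interruptions.} To \emph{interrupt} at a time $t$ in phase $e$, we keep the base requests that arrive before $t$ and add the instance of Lemma~\ref{lem:nested}, shifted to begin at $t$. We use two choices of parameters, the second only when $k\ge2$:
\begin{center}
\begin{tabular}{lccccccc}
\toprule
 & $h$ & $\eta$ & $g$ & $b$ & $d$ & $D$ & $bD$\\
\midrule
First & $k$ & $1/3$ & $30k$ & $y$ & $r$ & $F_e/(2y)$ & $F_e/2$\\
Second & $k-1$ & $1/(24m)$ & $240km$ & $yB^4$ & $rB^3$ & $F_0/(zB)$ & $F_m$\\
\bottomrule
\end{tabular}
\end{center}
Both satisfy $g\ge10h/\eta$ and $M\ge2gbD$. The first adds at most $(30k)^{2k}yr^k$ requests. In the second $g^2\le B$, so it adds at most $yr^{k-1}B^{4k}\le yr^k$. Each interrupted instance thus has at most $n$ requests.

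The benchmark can serve the base requests on arrival, except for the at most two that would be unfinished at time $t$. It runs these together from time $t+D$, giving each a latency of at most $2F_e$. So an interrupted instance has
\begin{equation}\label{eq:intopt}
\Ex[\OPT]\le8F_e+2bD .
\end{equation}
Before time $t$, the algorithm acts exactly as it does on the base instance. The next two claims use this to constrain its behavior on the base instance.

\begin{claim}\label{cl:postpone}
Let $Y_e$ be the number of long requests of phase $e$ that $\cA$ starts at or after $T_{e+1}$. Then $\Ex[Y_e]\ge y/2$.
\end{claim}

\begin{proof}
Let $D=F_e/(2y)$. For $t$ in phase $e$, call a long request of phase $e$ a \emph{blocker at $t$} if it starts before $t$ and runs throughout $[t,t+D)$. Let $\pi_t$ be the probability that there is one.

A blocker leaves at most $(k-\frac13)M$ memory. By Lemma~\ref{lem:nested}, the first interruption at $t$ costs $\cA$ at least $\pi_t\kappa rF_e/2$ in expectation. By \eqref{eq:intopt}, this is at most $10crF_e$. Hence $\pi_t\le1/(24k)$.

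A long request of phase $e$ has length $2D$. If it starts before $T_{e+1}-D$, it is a blocker at $D$ times of the phase. There are at most $3k$ blockers at any time, so the expected number of such requests is at most $3kF_e/(24kD)=y/4$. Those that start in $[T_{e+1}-D,T_{e+1})$ all run in the last round of the phase, so there are at most $3k\le y/4$ of them.
\end{proof}

\begin{claim}\label{cl:overload}
Call a round of $[0,T_{m+1})$ \emph{overloaded} if $\cA$ runs a conflicting pair in it, and let $H$ be the number of such rounds. Then $\Ex[H]\le4mF_0/B$.
\end{claim}

\begin{proof}
If $k=1$, then $H=0$. Let $k\ge2$ and $D=F_0/(zB)$. Let $\pi_t$ now be the probability that both requests of some conflicting pair start before $t$ and run throughout $[t,t+D)$.

Such a pair leaves at most $(k-1-\frac1{24m})M$ memory. The second interruption at $t$ therefore costs $\cA$ at least
\[
\pi_t\,rB^3F_m/(2g^2)^{k-1}\ge\pi_t\,rB^2F_m
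\]
in expectation. By \eqref{eq:intopt}, this is at most $10crF_m$, and so $\pi_t\le B^{-2}$.

If round $t$ is overloaded but there is no such pair, then $t$ is the first round or one of the last $D-1$ rounds of some base request. Hence $\Ex[H]\le2F_m/B^2+2mzD=(2+2m)F_0/B$.
\end{proof}

\paragraph{The backlogs add up.} Fix a time $t$ in the last phase of the base instance. For $e<m$, let $Z_e$ be the number of requests counted by $Y_e$ that are complete at time $t$. We show that completing them leaves many short requests unfinished.

These $Z_e$ requests run in at least $Z_eF_0/(3ky)$ distinct rounds of $[T_{e+1},t)$. The short requests of phases after $e$ that have arrived by time $t$ have total length at least $t-T_{e+1}$. In a round that is not overloaded, at most one of them runs, and none runs beside a long request of phase $e$. In an overloaded round, at most $3k$ run. So their remaining length at time $t$ is at least $Z_eF_0/(3ky)-3kH$.

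Every short request has length at most $F_m/z=F_0/(yB)$. The number of unfinished short requests is therefore at least
\[
\frac B{3k}(Z_e-\xi),\qquad\text{where }\ \xi=\frac{9k^2yH}{F_0}.
\]
This holds for every $e<m$, and $B/(3k)\ge m$. So this number is at least $\sum_{e<m}(Z_e-\xi)$. In addition, at least $\sum_{e<m}(Y_e-Z_e)$ long requests are unfinished. In total, at least $\sum_{e<m}(Y_e-\xi)$ requests are unfinished at time $t$.

Claim~\ref{cl:overload} gives $\Ex[\xi]\le36k^2my/B\le y/4$. Using Claim~\ref{cl:postpone} and summing over the $F_m$ rounds of the last phase, we get
\[
\Ex[\TEL]\ge F_m(m-1)\,y/4\ge rF_m/8 .
\]
Since $\OPT\le4F_m$, the ratio of $\cA$ is at least $r/32>cr$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

\begin{proof}
We run \alg{} on a relaxed serving system and then carry out its blocks on real workers. As in~\cite{JJM}, let $\vol_j=s_jo_j+o_j(o_j+1)/2$ be the memory that $j$ uses, summed over its rounds.

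\paragraph{The relaxed system.} Fix an integer $q\ge2$. Declare a schedule feasible if the interval of each request $j$ has length at least $qo_j$, and one preemptive processor of speed $M$ can process the volumes within these intervals. Properties (P1)--(P3) hold. A set fits in $T$ rounds exactly when all its outputs are at most $T/q$ and its total volume is at most $MT$. So $B_v$ is found by taking the eligible requests in increasing order of volume.

The proof of Theorem~\ref{thm:upper} uses only two facts about $G(t)$: it is nondecreasing, and it is at least the optimum of the requests that have arrived. It then bounds the latency in terms of the final value $G$.

Shortest Remaining Processing Time (SRPT) minimizes total flow time on one preemptive processor~\cite{Sch}. For the requests that have arrived by time $t$, let $f_j$ be the flow times under SRPT with sizes $\vol_j$ and speed $M$. We use $G(t)=\sum_j(f_j+qo_j)$, which is nondecreasing by the optimality of SRPT. The intervals $[a_j,a_j+\max\{\lceil f_j\rceil,qo_j\})$ are feasible in the relaxed system, so $G(t)$ is at least its optimum. A real schedule processes at most $M$ volume per round, so $G\le(1+q)\OPT(\cI)$.

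The window lengths used are at most $2\max\{r^{k-1},4G\}$, and $G\le(1+q)n^2L$. All computations are therefore polynomial in $n$, $L$ and $q$.

Lemma~\ref{lem:plan} charges every request in an ordinary block until the end of that block, and leftovers run alone. So it suffices to serve, within $T$ real rounds, any set that fits in $T$ rounds of the relaxed system.

\paragraph{Part (a).} Take $q=2$ and replace each worker by sixteen. Eight serve the requests with $s_j+o_j\le M/2$, and eight serve the others. Reserve memory $s_j+o_j$ for the whole run of $j$, and start each request as soon as it fits.

In a round in which a request has to wait, each of its eight workers has more than $M/2$ reserved. The reservations total $\sum_j(s_j+o_j)o_j\le2\sum_j\vol_j\le2MT$. So every request waits for fewer than $T/2$ rounds and finishes by time $T$.

\paragraph{Part (b).} Take $q=\lceil4/\varepsilon\rceil$, and put $\delta=c_0\varepsilon^2/\log n$. Give the requests independent uniform integer start times in $[0,(1-1/q)T]$. They all finish by time $T$, and the expected memory in any round is at most $M/(1-1/q)\le(1+\varepsilon/3)M$.

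The memory is largest in the last round of some request $j$. Condition on the start time of $j$. In its last round, the other requests use independent amounts in $[0,\delta M]$. By the Chernoff bound, their sum exceeds $(1+2\varepsilon/3)M$ with probability $\exp(-\Omega(\varepsilon^2/\delta))$. For small $c_0$, this probability is at most $1/(2n)$, and $\delta\le\varepsilon/3$. So the schedule respects memory $(1+\varepsilon)M$ with probability at least $1/2$. We resample until it does, before starting the block.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}(b) and (c), since $L\le M$.

\paragraph{The bound $\Omega(\min\{n,M\})$.} This is the usual single-machine construction. Let $m=\min\{n-1,\lfloor M/4\rfloor\}$. All prompts have size $\lceil M/2\rceil$, so no two requests run together. At time 0, release a request with output length $m+1$. If the algorithm starts it at time $x$, release a request with output length 1 at each of the times $x+1,\dots,x+m$.

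The algorithm pays at least $m^2/2$. The benchmark serves the later requests on arrival. It starts the first one at time 0 if $x\ge m$, and at time $x+m+1$ otherwise. It pays at most $4m+1$.

\paragraph{The bound $\Omega(\sqrt n)$.} All outputs have length 1, and we call $s_j+1$ the \emph{size} of $j$. Let $a=\lceil M/2\rceil-1$. Since $M\ge13$, we have $M/3<a-1<a<M/2$. We may assume that $n\ge6$. Let $y$ be the largest integer with $y^2+5y\le n$.

At time 0, release $2y$ requests of size $a$ and $y$ requests of size $M-a+1$. At time $y$, toss a fair coin.
\begin{itemize}
\item On heads, release $2y$ requests of size $M-a$, and put $T=3y$.
\item On tails, release $y$ requests of size $a-1$, and put $T=2y$.
\end{itemize}
Starting at time $T$, release one request of size $M$ in each of $y^2$ rounds.

The benchmark spends the first $y$ rounds on the requests of size $M-a+1$ if the coin shows heads, and on pairs of requests of size $a$ if it shows tails. In both cases it then serves pairs of total size $M$ and has no backlog at time $T$. So $\OPT\le5y\cdot3y+y^2=16y^2$.

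Suppose that the algorithm serves $\beta$ requests of size $M-a+1$ in the first $y$ rounds. Each of them runs alone, so it serves at most $2y-\beta$ requests in these rounds. On heads, $3y-\beta$ requests larger than $M/2$ are left for $2y$ rounds, and at least $y-\beta$ remain at time $T$. On tails, at least $2y+\beta$ requests are left for $y$ rounds. At most two run per round, so at least $\beta$ remain. Since $\beta$ is independent of the coin, the number $R$ of remaining requests has $\Ex[R]\ge y/2$.

These requests have total size at least $RM/3$. In each of the next $y^2$ rounds, size $M$ arrives and at most size $M$ is served. So at least $R/3$ requests are unfinished throughout. The expected latency is at least $y^3/6$, and the ratio is at least $y/96=\Omega(\sqrt n)$.
\end{proof}

\end{document}
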